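\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Sch}{Sch}

\title{A Short Proof of the Rates for Private Second Order\\ Stationary Points in Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees stated by Xu, Tao, Ding, Fan and Wang for differentially private (DP) second-order stationary points (SOSP) in nonconvex--strongly-concave minimax optimization. Using only gradients, one can privately find an $\alpha$-SOSP of the value function with $\alpha=\tO((\frac{\sqrt d}{n\varepsilon})^{2/3})$ for the empirical loss and $\alpha=\tO(n^{-1/3}+(\frac{\sqrt d}{n\varepsilon})^{1/2})$ for the population loss. We obtain both rates from one simpler algorithm. A perturbation bound eliminates the inner variable, one path-length count pays for all access to the data, and saddle points are detected by a linear recursion whose law is an explicit Gaussian. The proof needs no coupled error recursions and no stuck-region argument. It also shows that $d$ can be taken to be the outer dimension, with the inner dimension appearing only in logarithms.
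\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of a value function $\Phi(x)=\max_y f(x,y)$, where $f$ is an average over sensitive records. If $\Phi$ is nonconvex, a realistic goal is a point with a small gradient and almost no negative curvature. Xu et al.~\cite{xu} were the first to study this goal under differential privacy. Their Theorems 1 and 2 state that it can be reached at the rates that Arora et al.~\cite{arora} obtained for first-order stationarity in plain minimization.

Their analysis follows three interacting errors through a nested SPIDER recursion. It then compares two coupled trajectories to show that saddle points are escaped. Even for minimization, the analyses in \cite{liu,tao} rest on such a coupling (Table~\ref{tab}). We show that both parts can be dropped.

\begin{table}[h]
\centering\small
\caption{Analyses of DP-SOSP. The exponent is that of $\sqrt d/(n\varepsilon)$ in the population rate.}\label{tab}
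\begin{tabular}{lcccc}
\toprule
Method & Problem & Exponent & Oracle & Saddle point analysis\\
\midrule
Tao et al.~\cite{tao} & Minimization & $2/5$ & Gradients & Coupled trajectories\\
Liu and Talwar~\cite{liu} & Minimization & $1/2$ & Gradients, Hessians & Coupled trajectories\\
Xu et al.~\cite{xu} & Minimax & $1/2$ & Gradients & Coupled trajectories\\
This paper & Minimax & $1/2$ & Gradients & Variance of a Gaussian\\
\bottomrule
\end{tabular}
\end{table}

The paper makes two contributions.
\begin{enumerate}
\item \textbf{One short proof of both rates.} The empirical and population algorithms differ only in how batches are chosen. Beyond textbook facts, the only result we quote without proof is the matrix Hoeffding inequality.
\item \textbf{Logarithmic dependence on the inner dimension.} In \cite{xu}, $d$ is the larger of the two dimensions. Here it is the dimension of $x$.
\end{enumerate}
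We prove the guarantees of \cite{xu} for our own first-order algorithm, and we do not analyze their DP-RGDA iteration (see Remark~\ref{rem:scope}). The algorithm is assembled from known ideas: non-private inner solves \cite{lowy}, gradient differences on a binary tree \cite{arora}, batches proportional to distance \cite{liu}, and the noisy power method \cite{hardt}. Appendix~\ref{app:related} gives the details.

\section{Preliminaries}

\subsection{Differential Privacy}

\begin{definition}[\cite{dwork}]
Datasets $S,S'$ of size $n$ are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors and all events $E$.
\end{definition}

The \emph{sensitivity} of a function of the data is the largest distance between its values on neighbors. We take $0<\delta\le 1/2$ and $0<\varepsilon\le2\log(2/\delta)$, which includes every $\varepsilon\le1$.

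\subsection{Second Order Stationary Points for Minimax Optimization}

Let $x\in\R^d$, let $\cY\subseteq\R^{d'}$ be convex, and put $D=d+d'$. Norms are Euclidean or operator norms. For a distribution $P$ on records, write $f_P(x,y)=\E_{\xi\sim P}F(x,y;\xi)$. We identify a dataset or batch with its empirical distribution. The \emph{target} $P_\star$ is the dataset $S$ for the empirical loss. For the population loss it is a distribution $\cD$, and $S\sim\cD^n$. The value function is $\Phi(x)=\max_{y\in\cY}f_{P_\star}(x,y)$.

\begin{assumption}\label{ass}
For every record $\xi$, the function $F(\cdot,\cdot;\xi)$ is twice differentiable on $\R^D$, and:
(a) $\|\nabla F\|\le M$ on $\R^d\times\cY$;
(b) $\nabla F$ is $L$-Lipschitz;
(c) $\nabla^2F$ is $\rho$-Lipschitz;
(d) $F$ is $\mu$-strongly concave in $y$.
\end{assumption}

These are Assumptions 1--4 of \cite{xu}. We have merged the bounds for the $x$ and $y$ blocks, which at most doubles $M$ and $\rho$. Their variance assumption is not needed separately.

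We keep the standing conventions of \cite{xu} for the target. Its inner maximizer satisfies
\begin{equation}\label{eq:crit}
\nabla_y f_{P_\star}(x,y^\star(x))=0
\end{equation}
\cite[Section 2.2]{xu}, the Hessian $\nabla^2\Phi$ is $\rho_\Phi$-Lipschitz, and $\Phi(x_0)-\inf\Phi\le\Delta$. Privacy will not depend on these three conventions. The positive constants above and the starting point $(x_0,y_0)\in\R^d\times\cY$ are public. In terms of the initial gap $F_0$ of \cite{xu}, one can take $\Delta=F_0+M^2/(2\mu)$.

Some condition like \eqref{eq:crit} is needed for $\nabla^2\Phi$ to exist. For $F=\sin x\sin y-y^2$ and $\cY=[0,1]$, the value function near $0$ is $\max\{x,0\}^2/4+O(x^4)$.

\begin{definition}
A point $x$ is an $\alpha$-SOSP if $\|\nabla\Phi(x)\|\le\alpha$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho_\Phi\alpha}$.
\end{definition}

For every $P$, let $y_P(x)$ maximize $f_P(x,\cdot)$ over all of $\R^{d'}$, and put $\Phi_P(x)=f_P(x,y_P(x))$. By \eqref{eq:crit} and concavity, $\Phi=\Phi_{P_\star}$. Set
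\[
\kappa=\frac L\mu,\qquad
\ell=4\kappa^2L+\frac{8\kappa^3\rho M}{\mu},\qquad
G=\max\Big\{8\kappa^2M,\frac{\ell^2}{\rho_\Phi}\Big\},\qquad
\bar\epsilon=\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}.
\]
The failure probability, written $\delta_1+\delta_2$ in \cite{xu}, is $\beta\in(0,1)$. As in that paper, $O(\cdot)$ treats $M,L,\mu,\rho,\rho_\Phi,\Delta$ as constants, and $\tO(\cdot)$ also hides logarithms.

\section{Challenges}

The first difficulty is that $\Phi_S$ is not an average over records, because its maximizer depends on all of them. Tracking that maximizer privately creates feedback: gradient errors move $y$, and movement of $y$ creates more gradient error. We never release $y$, so it can be computed without noise.

The second difficulty is the cost of gradients. Estimating each of $\alpha^{-2}$ population gradients from scratch would use $\alpha^{-4}$ records. We must instead pay for the distance traveled, which is only $O(1/\alpha)$.

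The third difficulty arises at a saddle point. Isotropic noise of norm $\alpha$ has size only $\alpha/\sqrt d$ along the escape direction, so a gradient error of norm $\alpha$ can overwhelm it. We hold both the point and the batch fixed while searching for that direction. The search is then linear, and sampling error only perturbs its matrix.

\section{Main Theory}

Fix an accuracy $\nu\in(0,G]$. The output will be an $81\nu$-SOSP. The parameters are
\begin{gather*}
\lambda=\sqrt{\rho_\Phi\nu},\qquad R=\frac\nu\lambda,\qquad h=\min\Big\{\frac\nu\ell,R\Big\},\qquad
T=\Big\lceil\frac{\Delta}{\nu h}\Big\rceil,\qquad \eta=\frac1{\ell+7\lambda},\\
\iota=5\log\frac{DT}{\eta\lambda\beta},\qquad K=1+\Big\lceil\frac{3\iota}{\eta\lambda}\Big\rceil,\qquad
\sigma^2=\frac{\nu^2}{8\iota^3d},\qquad s^2=\frac{\eta\lambda}{2\iota d}.
\end{gather*}
Since $\eta\lambda\le1/7$ and $D\ge2$, the argument of the logarithm is at least $14$. Substitution gives
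\begin{equation}\label{eq:iota}
\iota\ge2+\log_2T,\qquad K\eta\lambda\le4\iota,\qquad s\ge e^{-\iota},\qquad 15(T+1)DKe^{-\iota}\le\beta/2 .
\end{equation}
For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero.

\begin{algorithm}[h]
\caption{Private Descent on the Value Function}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$, as long as $\sum_{j=1}^t\|x_j-x_{j-1}\|\le\Delta/\nu$}
\STATE Take a batch $B$ and draw $\omega_t\sim\cN(0,\sigma^2I_d)$.
\STATE Set $g_0=\nabla\Phi_B(x_0)+\omega_0$ if $t=0$, and $g_t=g_{t^-}+\nabla\Phi_B(x_t)-\nabla\Phi_B(x_{t^-})+\omega_t$ otherwise.
\IF{$\|g_t\|>3\nu$}
\STATE Set $x_{t+1}=x_t-h\,g_t/\|g_t\|$.
\ELSE
\STATE Take a batch $B'$ and run Algorithm~\ref{alg:test} with $H=\nabla^2\Phi_{B'}(x_t)$.
\STATE If it returns \textsc{none}, \textbf{return} $x_t$.
\STATE Otherwise sign its output $u$ so that $\langle g_t,u\rangle\le0$, and set $x_{t+1}=x_t+Ru$.
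\ENDIF
\ENDFOR
\STATE \textbf{return} $x_0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Curvature Test}\label{alg:test}
\begin{algorithmic}[1]
\STATE Set $u_0=0$.
\FOR{$k=1,\dots,K$}
\STATE Set $u_k=u_{k-1}-\eta(H+7\lambda I)u_{k-1}+\zeta_k$, where $\zeta_k\sim\cN(0,s^2I_d)$.
\STATE If $\|u_k\|>1$, \textbf{return} $u_k/\|u_k\|$.
\ENDFOR
\STATE \textbf{return} \textsc{none}.
\end{algorithmic}
\end{algorithm}

No Hessian is ever formed. We compute $\nabla\Phi_B$ by gradient ascent in $y$, and $Hu$ by a difference of two such gradients. We analyze the algorithm with exact values, and Lemma~\ref{lem:impl} accounts for the numerical error.

The data are read only through three kinds of \emph{query} $q(B)$. We give each a \emph{weight} $c$:
\[
\begin{array}{c|ccc}
q(B)&\nabla\Phi_B(x)&\nabla\Phi_B(x)-\nabla\Phi_B(x')&R\,\nabla^2\Phi_B(x)\\ \hline
c&G&\min\{2G,\ \ell\|x-x'\|\}&\ell R
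\end{array}
\]
A whole curvature test counts as one query of the third kind. Every weight is at most $2G$, because $\ell R\le\sqrt{G\nu}\le G$.

\subsection{Key Idea and Proof Strategy}

Each difficulty is handled by one lemma.

\paragraph{(i) The value function is as stable as an average.}
The first two derivatives of $\Phi_P$ change no faster than the mean of one bounded statistic. This gives both the sensitivity and the sampling error of every query.

\begin{lemma}\label{lem:stab}
For every $P$, we have $\|\nabla\Phi_P\|\le G$ and $\|\nabla^2\Phi_P\|\le\ell$, and $\nabla^2\Phi_P$ is $4\kappa^3\rho$-Lipschitz. For every $P$ and $x$ there is a map $Z$ from records to $2D\times(D+1)$ matrices of norm at most $1/2$ with the following property. For every $Q$, the number $\gamma(x)=\|\E_QZ-\E_PZ\|$ satisfies
\[
\|\nabla\Phi_Q(x)-\nabla\Phi_P(x)\|\le G\gamma(x),\qquad
\|\nabla^2\Phi_Q(x)-\nabla^2\Phi_P(x)\|\le\ell\gamma(x).
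\]
\end{lemma}

Consequently, each query of weight $c$ has a probability measure $\pi$ on $\R^d$, independent of $P$ and $Q$, such that
\begin{equation}\label{eq:query}
\|q(Q)-q(P)\|\le c\int\gamma\,d\pi .
\end{equation}
For the first and third kinds, $\pi$ is the point mass at $x$. For a difference with $c=2G$, it is uniform on $\{x,x'\}$. For any other difference it is uniform on the segment $[x',x]$, along which we integrate the Hessian bound. Neighboring batches of size $b$ have $\gamma\le1/b$ everywhere, so \emph{a query of weight $c$ has sensitivity at most $c/b$}.

\paragraph{(ii) Total weight is path length times a logarithm.}
The next bound holds for every outcome of the noise, so it can be used in the privacy proof.

\begin{lemma}\label{lem:weight}
Every run has at most $T+1$ rounds. The weights of its queries sum to at most $W:=2G+\iota\ell\Delta/\nu=O(\iota/\nu)$.
\end{lemma}

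\paragraph{(iii) The privacy noise finds negative curvature.}
The shift by $7\lambda$ makes Algorithm~\ref{alg:test} contract every eigendirection with curvature above $-7\lambda$. The noise can therefore grow large only in directions of negative curvature.

\begin{lemma}\label{lem:test}
Let $H$ be symmetric with $\|H\|\le\ell$. With probability at least $1-3dKe^{-\iota}$, Algorithm~\ref{alg:test} is \emph{correct} in the following sense: if it returns $u$, then $u^\top Hu\le-6\lambda$, and if it returns \textsc{none}, then $\lambda_{\min}(H)>-8\lambda$.
\end{lemma}

\subsection{SOSP with Empirical Loss}

Here every batch is the whole dataset. The privacy cost is governed by $\sum c^2\le2GW$.

\begin{theorem}\label{thm:erm}
In the setting of Section 2 with $P_\star=S$, there is a choice of $\nu$ for which Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP and, with probability at least $1-\beta$, returns an $\alpha$-SOSP of $\Phi_S$ with
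\[
\alpha=\tO\bigg(\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{2/3}\bigg).
\]
It accesses $F$ only through $\tO(n\alpha^{-2})$ gradient evaluations.
\end{theorem}

\subsection{SOSP with Population Loss}

Now each query takes unused records, in a number proportional to its weight. The sample size is governed by $\sum c\le W$. One more estimate is needed.

\begin{lemma}\label{lem:sample}
For a fixed query of weight $c$ and $B\sim\cD^b$, we have $\|q(B)-q(\cD)\|\le4c\sqrt{\iota/b}$ with probability at least $1-5De^{-\iota}$.
\end{lemma}

\begin{theorem}\label{thm:pop}
In the setting of Section 2 with $P_\star=\cD$, there is a choice of $\nu$ and of batch sizes for which Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP and, with probability at least $1-\beta$, returns an $\alpha$-SOSP of $\Phi_\cD$ with
\[
\alpha=\tO\bigg(\frac1{n^{1/3}}+\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{1/2}\bigg).
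\]
It accesses $F$ only through $\tO(n\alpha^{-1/2})$ gradient evaluations.
\end{theorem}

If either proof calls for $\nu>G$, we simply output $x_0$. Every point is then a $\nu$-SOSP, by Lemma~\ref{lem:stab} and $\ell\le\sqrt{\rho_\Phi G}$.

\begin{remark}\label{rem:scope}
The theorems of \cite{xu} are phrased for DP-RGDA with a particular schedule. We retain their hypotheses, oracle and conclusions, but not that procedure. At least its population schedule has to change. In \cite[Appendix B.2]{xu} it takes $O(\bar\epsilon^{-2/3})$ outer steps of average length $O(\bar\epsilon^{1/2})$, so for fixed dimensions and privacy parameters it travels a distance $O(n^{1/6})$. But $F=\sin(x/n^{1/4})-y^2/2$ with $\cY=[-1,1]$ has $|\Phi'(x)|\ge n^{-1/4}/2$ whenever $|x|\le n^{1/4}$.
\end{remark}

\section{Conclusion}

Both DP-SOSP rates for minimax problems follow from the stability of the value function, a bound on path length, and a Gaussian variance computation. The empirical rate comes from summing squared weights, and the population rate from summing weights. We have not optimized the dependence on $\kappa$ or the number of gradient evaluations. In particular, the population algorithm reuses a batch within each curvature test, so its running time is not linear in $n$.

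\section*{Impact Statement}

This work is theoretical. A shorter privacy proof is easier to audit, but a deployment would still have to enforce Assumption~\ref{ass} for every possible record.

\begin{thebibliography}{99}\small
\bibitem{neon2} Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023. arXiv:2206.00846.
\bibitem{asi} H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{bun} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
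\bibitem{ene} A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{feldman} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
\bibitem{ganesh} A. Ganesh, D. Liu, S. Oh and A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. NeurIPS, 2023. arXiv:2302.09699.
\bibitem{gao} C. Gao and S. J. Wright. Differentially private optimization for smooth nonconvex ERM. arXiv:2302.04972, 2023.
\bibitem{hardt} M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
\bibitem{huang} M. Huang, X. Chen, K. Ji, S. Ma and L. Lai. Efficiently escaping saddle points in bilevel optimization. JMLR 26(1):1--61, 2025.
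\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.
\bibitem{liu} D. Liu and K. Talwar. Adaptive batch size for privately finding second-order stationary points. ICLR, 2025. arXiv:2410.07502.
\bibitem{lowy} A. Lowy and D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. NeurIPS, 2025. arXiv:2506.12994.
\bibitem{luo} L. Luo, Y. Li and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022. arXiv:2110.04814.
\bibitem{tao} Y. Tao, Z. Zhang, D. Yu, X. Cheng, F. Dressler and D. Wang. Second-order convergence in private stochastic non-convex optimization. arXiv:2505.15647, 2025.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12:389--434, 2012.
\bibitem{xian} W. Xian, F. Huang and H. Huang. Escaping saddle point efficiently in minimax and bilevel optimizations. IJCAI, 6659--6668, 2025.
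\bibitem{xu} D. Xu, Y. Tao, M. Ding, C. Fan and D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
\bibitem{neon} Y. Xu, R. Jin and T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\textbf{SOSP for Minimax Optimization.}
The Schur complement formula for $\nabla^2\Phi$ and its Lipschitz continuity appear in Luo, Li and Chen~\cite{luo}. Xian, Huang and Huang~\cite{xian} give a non-private perturbed recursive descent--ascent method. The coupling argument for saddle escape goes back to Jin et al.~\cite{jin}. Finding negative curvature from gradient differences is the idea of Neon and Neon2 \cite{neon,neon2}, which Huang et al.~\cite{huang} carry over to bilevel problems.

\textbf{DP Minimax and Bilevel Optimization.}
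The statements proved here are due to Xu et al.~\cite{xu}. Lowy and Liu~\cite{lowy} remove the inner dimension in private bilevel optimization by solving the inner problem without noise and bounding the sensitivity of the resulting gradient. Their efficient nonconvex algorithm has first-order empirical rate $\bar\epsilon^{1/2}$. Lemma~\ref{lem:stab} applies their idea to the Hessian as well, and this is what permits variance reduction and the curvature test.

\textbf{DP SOSP.}
Our gradient estimator is a version of the tree-based Private Spider of Arora et al.~\cite{arora}, which builds on \cite{fang,asi}. Gao and Wright~\cite{gao} alternate private gradient and negative curvature steps using a noisy Hessian matrix. Variance-reduced methods for DP-SOSP are developed in \cite{ganesh,tao,liu}. The closest to ours is Liu and Talwar~\cite{liu}, from whom we take batch sizes proportional to distance. They also escape saddles by a noisy iteration with a fixed Hessian estimate, which they analyze by coupling. Algorithm~\ref{alg:test} is a noisy power method \cite{hardt}; see \cite{ene} for a recent gap-free analysis. We need only a threshold test, so we can shift the matrix and omit normalization, which keeps the recursion Gaussian.

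\section{Proof}

\subsection{Proof for the Empirical Loss}

Everything before the proof of Theorem~\ref{thm:erm} applies to both targets.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $z_P=(x,y_P(x))$ and $A=\nabla^2f_P(z_P)$. Strong concavity gives $\|y_P(x)-y_0\|\le M/\mu$, so $\|\nabla F(z_P;\xi)\|\le2\kappa M$ for every $\xi$. Apply the implicit function theorem to $\nabla_yf_P(z_P)=0$. It shows that $y_P$ has Jacobian $-A_{yy}^{-1}A_{yx}$, of norm at most $\kappa$, and that
\[
\nabla\Phi_P(x)=\nabla_xf_P(z_P),\qquad \nabla^2\Phi_P(x)=\Sch(A):=A_{xx}-A_{xy}A_{yy}^{-1}A_{yx}.
\]
For a unit vector $u$, completing the square gives $u^\top\Sch(A)u=\max_{\|v\|\le\kappa}(u,v)^\top A(u,v)$. Here $\|(u,v)\|^2\le2\kappa^2$. Hence any two such Hessians $A,A'$ satisfy
\[
\|\Sch(A)\|\le2\kappa^2L,\qquad \|\Sch(A)-\Sch(A')\|\le2\kappa^2\|A-A'\|.
\]
Since $x\mapsto z_P$ is $2\kappa$-Lipschitz, the first sentence of the lemma follows.

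Let $Z(\xi)$ be block diagonal, with the column $\nabla F(z_P;\xi)/(4\kappa M)$ and the matrix $\nabla^2F(z_P;\xi)/(2L)$ as its blocks. Then $\|Z\|\le1/2$. At $z_P$, the gradients of $f_Q$ and $f_P$ differ by at most $4\kappa M\gamma$, and their Hessians by at most $2L\gamma$. As $\nabla_yf_P(z_P)=0$, strong concavity of $f_Q$ gives $\|z_Q-z_P\|\le4\kappa M\gamma/\mu$. Therefore
\begin{align*}
\|\nabla\Phi_Q(x)-\nabla\Phi_P(x)\|&\le4\kappa M\gamma+L\|z_Q-z_P\|\le G\gamma,\\
\|\nabla^2\Phi_Q(x)-\nabla^2\Phi_P(x)\|&\le2\kappa^2\big(2L\gamma+\rho\|z_Q-z_P\|\big)\le\ell\gamma.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The path up to any executed round $t$ has length at most $\Delta/\nu$, and each step has length at least $h$. So $t\le T$. For each $j$, the intervals $(t^-,t]$ of length $2^j$ are disjoint. The triangle inequality thus gives
\[
\sum_{t\ge1}\ell\|x_t-x_{t^-}\|\le(1+\log_2T)\,\ell\Delta/\nu .
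\]
Each test before the last round is followed by a step of length $R$, so these tests weigh at most $\ell\Delta/\nu$ in total. The initial query and a test in the last round weigh at most $G$ each. Add these bounds and use \eqref{eq:iota}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Run the recursion for all $K$ steps, ignoring the stopping rule. Work in an orthonormal eigenbasis of $\eta(H+7\lambda I)$, whose eigenvalues $a_i$ are at most $1$. The $i$th coordinate of $u_k$ is
\[
u_{k,i}\sim\cN\Big(0,\ s^2\sum_{j=0}^{k-1}(1-a_i)^{2j}\Big).
\]
If $a_i>0$, this variance is at most $s^2/a_i$. So, except with probability $2dKe^{-\iota}$, we have $a_iu_{k,i}^2\le2\iota s^2$ for all $i$ and $k$; this is automatic when $a_i\le0$. Summing over $i$ gives
\[
u_k^\top(H+7\lambda I)u_k\le2\iota ds^2/\eta=\lambda .
\]
If $\|u_k\|>1$, then $u=u_k/\|u_k\|$ satisfies $u^\top Hu\le-6\lambda$.

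If $\lambda_{\min}(H)\le-8\lambda$, then some $a_i\le-\eta\lambda$. Using $1+a\ge2^a$ on $[0,1]$, the standard deviation of $u_{K,i}$ is at least $s(1+\eta\lambda)^{K-1}\ge s\,8^\iota\ge e^\iota$. The answer \textsc{none} requires $|u_{K,i}|\le1$, which has probability at most $e^{-\iota}$.
\end{proof}

\paragraph{Utility.}
Call a run \emph{good} if
\begin{enumerate}
\item[(G1)] every query satisfies $\|q(B)-q(P_\star)\|\le\nu/(2\iota)$, and
\item[(G2)] every test is correct and every $\|\omega_t\|\le\sigma\sqrt{2\iota d}=\nu/(2\iota)$.
\end{enumerate}
Each test uses fresh noise. By Lemma~\ref{lem:test} and a coordinatewise Gaussian tail bound, (G2) fails with probability at most $5(T+1)dKe^{-\iota}$.

\begin{lemma}\label{lem:descent}
A good run returns an $81\nu$-SOSP of $\Phi$.
\end{lemma}

\begin{proof}
The chain $t,t^-,(t^-)^-,\dots,0$ has at most $2+\log_2T\le\iota$ terms. Along it the true gradient differences telescope, and each term adds error at most $\nu/\iota$. Thus $\|g_t-\nabla\Phi(x_t)\|\le\nu$. Likewise, (G1) gives $\|H-\nabla^2\Phi(x_t)\|\le\nu/R=\lambda$ in every test. By Taylor's theorem,
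\[
\Phi(x_{t+1})-\Phi(x_t)\le
\begin{cases}
-2\nu h+\frac12\ell h^2\le-\nu h&\text{for a gradient step,}\\[2pt]
\nu R-\frac52\lambda R^2+\frac16\rho_\Phi R^3\le-\nu R&\text{for a curvature step,}
\end{cases}
\]
where we used $\lambda R=\rho_\Phi R^2=\nu$. Each step lowers $\Phi$ by at least $\nu$ times its length, so the path never grows longer than $\Delta/\nu$. The run is finite, so it must end with a test that answers \textsc{none}. At that point $\|\nabla\Phi(x_t)\|\le4\nu$ and $\lambda_{\min}(\nabla^2\Phi(x_t))\ge-9\lambda=-\sqrt{81\nu\rho_\Phi}$.
\end{proof}

\paragraph{Privacy.}
Regard all the vectors $g_t$ and $u_k$ as released. They determine the iterates, the queries and the output. Given the earlier releases, each is a Gaussian with a data-dependent mean. For two neighboring datasets, define its \emph{cost} as the squared distance between the two means divided by the variance per coordinate. By the standard Lemma~\ref{lem:gauss}, it suffices to bound the total cost along every sequence of releases by $\theta^2$, where
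\[
\theta=\frac{\varepsilon}{2\sqrt{\log(2/\delta)}},\qquad\text{so that}\qquad \frac{\sqrt d}{\theta}\le3n\bar\epsilon .
\]
A query costs nothing unless its batch contains the replaced record. In that case, with weight $c$ and batch size $b$,
\begin{equation}\label{eq:cost}
\text{cost of the query}\le\Big(\frac c{b\sigma}\Big)^2 .
\end{equation}
For gradient queries this is the sensitivity bound $c/b$. In a test, $H$ has sensitivity at most $\ell/b$, and $\|u_{k-1}\|\le1$ whenever $u_k$ is released. By \eqref{eq:iota}, the test therefore costs at most
\[
K\Big(\frac{\eta\ell}{bs}\Big)^2=2\iota d\,(K\eta\lambda)\Big(\frac{\ell R}{b\nu}\Big)^2\le\Big(\frac{\ell R}{b\sigma}\Big)^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take every batch to be $S$. Then (G1) holds with zero error. By \eqref{eq:iota} and Lemma~\ref{lem:descent}, the output is an $81\nu$-SOSP with probability at least $1-\beta/2$. By \eqref{eq:cost} and Lemma~\ref{lem:weight}, the total cost is at most
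\[
\frac{\sum c^2}{n^2\sigma^2}\le\frac{2GW}{n^2\sigma^2}=\theta^2\cdot O\Big(\frac{\iota^4\bar\epsilon^{\,2}}{\nu^3}\Big).
\]
Since $\iota$ is logarithmic in $1/\nu$, $D$ and $1/\beta$, this is at most $\theta^2$ for some $\nu=\tO(\bar\epsilon^{\,2/3})$. Lemma~\ref{lem:gauss} gives $(\varepsilon,\delta/2)$-DP, and Lemma~\ref{lem:impl} gives the gradient-only implementation. There are at most $T+1+K(1+\Delta/(\nu R))=\tO(\nu^{-2})$ releases, each using $\tO(n)$ gradients.
\end{proof}

\subsection{Proof for the Population Loss}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Use Lemma~\ref{lem:stab} with $P=\cD$ and $Q=B$, so that $Z$ does not depend on $B$. For each $x$, Lemma~\ref{lem:hoeff} gives $\Pr[\gamma(x)\ge r]\le4De^{-br^2/8}$. Integrating this tail,
\[
\E\exp\big(b\gamma(x)^2/16\big)\le1+4D\int_1^\infty w^{-2}\,dw\le5D .
\]
By Jensen's inequality the same bound holds with $\int\gamma\,d\pi$ in place of $\gamma(x)$. Markov's inequality and \eqref{eq:query} finish the proof.
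\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Give a query of weight $c$ the next $b=1+\lfloor\Gamma c\rfloor$ unused records, where
\[
\Gamma=\frac1{\sigma\theta}+\frac{128\,G\iota^3}{\nu^2}.
\]
By Lemma~\ref{lem:weight} and $T=O(\nu^{-2})$, every run uses at most
\[
\Gamma W+2(T+1)=O\Big(\frac{\iota^{5/2}\,n\bar\epsilon}{\nu^2}+\frac{\iota^4}{\nu^3}\Big)
\]
records. This is at most $n$ for some $\nu=\tO(n^{-1/3}+\bar\epsilon^{\,1/2})$.

The position and size of each batch are determined by earlier releases. Along any sequence of releases, the replaced record therefore enters at most one query. By \eqref{eq:cost} that query costs at most $(\Gamma\sigma)^{-2}\le\theta^2$. Lemma~\ref{lem:gauss} gives $(\varepsilon,\delta/2)$-DP.

Given the records and noise used so far, the next query is fixed and its batch is i.i.d.\ from $\cD$. Since $c\le2G$, we have $b\ge64c^2\iota^3/\nu^2$. By Lemma~\ref{lem:sample}, the query violates (G1) with probability at most $5De^{-\iota}$. There are at most $2(T+1)$ queries, so by \eqref{eq:iota} the run is good with probability at least $1-\beta/2$. Apply Lemmas~\ref{lem:descent} and~\ref{lem:impl}. Each record takes part in at most $K=\tO(\nu^{-1/2})$ releases, which gives the gradient count.
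\end{proof}

\section{Auxiliary Lemmas}

The first lemma is adaptive composition for Gaussian mechanisms \cite{bun,feldman}. We include its proof.

\begin{lemma}\label{lem:gauss}
Suppose a mechanism makes a bounded number of releases, the $k$th drawn from $\cN(m_k(S),s_k^2I)$. Suppose the function $m_k$, the scale $s_k$ and the decision to stop are determined by earlier releases. If $\sum_k\|m_k(S)-m_k(S')\|^2/s_k^2\le\theta^2$ for all neighbors and all sequences of releases, then the mechanism is $(\varepsilon,\delta/2)$-DP.
\end{lemma}

\begin{proof}
Under $S$, write the releases as $m_k(S)+s_kw_k$, and put $v_k=(m_k(S)-m_k(S'))/s_k$. The log-likelihood ratio of $S$ to $S'$ is $Y+V/2$, where $Y=\sum\langle v_k,w_k\rangle$ and $V=\sum\|v_k\|^2\le\theta^2$. Given the past, $v_k$ is fixed and $w_k$ is standard Gaussian. Hence $\E e^{pY-p^2V/2}=1$, and so $\E e^{pY}\le e^{p^2\theta^2/2}$, for all $p$. By Chernoff's bound, outside an event of probability $\delta/2$ the log-likelihood ratio is at most $\theta\sqrt{2\log(2/\delta)}+\theta^2/2\le\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$.
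\end{proof}

\begin{lemma}\label{lem:impl}
Suppose Algorithm~\ref{alg:main} with exact values is $(\varepsilon,\delta/2)$-DP and fails with probability at most $\beta/2$. Then it has an implementation that is $(\varepsilon,\delta)$-DP, fails with probability at most $\beta$, and uses only $\tO(b)$ gradients of $F$ for each release on a batch of size $b$.
\end{lemma}

\begin{proof}
Gradient ascent on $f_B(x,\cdot)$ with step $1/L$ contracts the distance to $y_B(x)$ by a factor $1-1/\kappa$. After $m$ steps from $y_0$, the vector $\nabla_xf_B(x,y)$ is within $\kappa Me^{-m/\kappa}$ of $\nabla\Phi_B(x)$. For $\|u\|\le1$, Lemma~\ref{lem:stab} gives
\[
\Big\|\frac{\nabla\Phi_B(x+ru)-\nabla\Phi_B(x)}r-\nabla^2\Phi_B(x)u\Big\|\le2\kappa^3\rho r .
\]
So for small $r$, computing gradients to accuracy $r^2$ yields the mean of any release to accuracy $O(r)$, with $m=O(\log(1/r))$.

Let $\tau=\min\{\beta,e^{-\varepsilon}\delta\}/4$. There are at most $N=(T+1)(K+1)$ releases. Choose $r$ so that each mean has error at most $\tau\min\{\sigma,s\}/N$; then $m=\tO(1)$. Given the same past, an exact release and a computed one are within $\tau/N$ in total variation. On every dataset, the two outputs are therefore within $\tau$ in total variation. This adds at most $\tau\le\beta/2$ to the failure probability and at most $(1+e^\varepsilon)\tau\le\delta/2$ to the additive privacy parameter.
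\end{proof}

\begin{lemma}[Matrix Hoeffding; {\cite[Theorem 1.3]{tropp}} applied to self-adjoint dilations]\label{lem:hoeff}
If $X_1,\dots,X_b$ are independent mean-zero $p\times p'$ matrices with $\|X_i\|\le1$, then for all $r\ge0$,
\[
\Pr\Big[\Big\|\frac1b\sum_{i=1}^bX_i\Big\|\ge r\Big]\le(p+p')\,e^{-br^2/8}.
\]
\end{lemma}

\end{document}
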